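\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Systems with distributions and a universality theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the Frobenius condition fails, the jump of a system driven by a vector of
delta-functions depends on their shapes. We study this dependence for
non-negative shapes. For the system $\dot u=v$, $\dot z=G(u)v$ with affine $G$,
the set of possible jumps is known to be semialgebraic. We prove that for every
$d$ there is a quadratic $G$ whose set of jumps has every compact subset of
$[0,1]^d$ among its sections. We also prove that no algorithm decides the linear
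inequalities between products of a delta-function and at most two Heaviside
functions, for $241$ non-negative shapes. It follows that linear inequalities
between subword densities of binary words are undecidable. Finally, for
autonomous locally Lipschitz systems with a compact constraint, we find all
possible dependences of the maximal viability time on the fuel reserve
$V\geq1$. They are exactly the non-decreasing right-continuous functions, and
all of them occur for one bilinear system in one convex polytope.
\end{abstract}

\maketitle

\section{Introduction}

In 1964 L.~Neustadt showed that a transfer of a linear system in $\R^n$ with the
least expenditure of fuel can be carried out by at most $n$ impulses \cite{Neu}.
A result of this kind turns an impulse control problem into a finite-dimensional
one. For the nonlinear system
\begin{equation}\label{sys}
\dot x=f(x)+g(x)v,\qquad x\in\R^n,\quad v=(v_1,\dots,v_m),
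\end{equation}
the moments and the sizes of the impulses are not the only unknowns. Unless the
columns of $g$ commute (the Frobenius condition), a jump depends on how the
components of $v$ are distributed within the instant at which they act
\cite{BR,MR,ZS}.

D.~Kinzebulatov \cite{Kin} made this information a part of the distribution $v$.
He considered \eqref{sys} in the space $\mathcal T'$ of \cite{DK}, where a
delta-function has a \emph{shape} and can be multiplied by Heaviside functions.
He also posed the \emph{impulse problem of avoidance of encounters}: keep the
solution in a closed set $M$ for the longest time, by non-negative controls with
a given reserve of fuel. In that problem the shapes are non-negative and have to
be chosen. So one needs to know what can be achieved by choosing them.

\begin{example}[\cite{Try}]\label{ex1}
Let each of $v_1,v_2,v_3$ be a delta-function at $t=0$ with a non-negative shape,
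and consider, with zero initial data,
\[
\dot u=v,\qquad \dot z_1=u_1v_2,\quad \dot z_2=u_2v_3,\quad \dot z_3=u_3v_1 .
\]
The shapes are the densities of independent random variables $X_1,X_2,X_3$, and
\[
z(0+)=\bigl(\mathsf P(X_1<X_2),\ \mathsf P(X_2<X_3),\ \mathsf P(X_3<X_1)\bigr).
\]
The set of these vectors is semialgebraic, and the largest value of
$\min_i z_i(0+)$ is $(\sqrt5-1)/2$.
\end{example}

Example \ref{ex1} belongs to the class of systems
\begin{equation}\label{tri}
\dot u=v,\qquad \dot z=G(u)v,\qquad u(0-)=0,\quad z(0-)=0,
\end{equation}
where $G$ is a polynomial matrix. Let every component of $v$ be a delta-function
at $t=0$, and let $Z(G)$ be the set of values of $z(0+)$ for all non-negative
shapes. All these controls are the same classical distribution. Under the
Frobenius condition $Z(G)$ is a point. If $G$ is affine, then a bounded number
of consecutive impulses produces every jump, and $Z(G)$ is semialgebraic
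(Theorem \ref{tame}, which is known in substance).

We show that nothing of this description survives in the next degree. For every
$d$ there is one quadratic matrix $G$ such that \emph{every} compact set
$K\subset[0,1]^d$ has the form
\[
K=\{\zeta\in\R^d:(0,\lambda,\zeta)\in Z(G)\}
\]
for a suitable number $\lambda$ (Theorem \ref{univ}). Further, for $m=241$ there
is no algorithm which decides, for a row $G$ of quadratic polynomials with
integer coefficients, whether $Z(G)\subset[0,\infty)$ (Theorem \ref{undec}). In
other words, the linear inequalities between products of a delta-function and at
most two Heaviside functions are undecidable. Two shapes are enough if iterated
integrals of a larger fixed length are admitted (Theorem \ref{two}).

The same construction applies to the problem of avoidance of encounters. Let
$T(V)$ be the maximal viability time from a given point, with the reserve $V$ for
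each component of the control. Let $f,g$ be locally Lipschitz and $M$ compact. A
standard compactness argument shows that $T$ is non-decreasing and
right-continuous. We prove that on $V\geq1$ there is no other restriction
(Theorem \ref{life}). Every such function occurs for one system with affine $f$
and $g$ and one convex polytope $M$, and only one coordinate of the initial point
has to be changed. All Lie brackets of length three of the columns of this $g$
vanish.

Let us indicate the closest earlier results. The sets which correspond to affine
$G$ were studied in probability \cite{Try} and in the theory of two-step
nilpotent groups \cite{Sto,AV}. {\L}ojasiewicz and Sussmann \cite{LS} found
reachable sets and cost functions which are not subanalytic. Theorems \ref{univ}
and \ref{life} pass from individual examples to all compact sets and all
admissible value functions, and Theorem \ref{univ} does so in the least possible
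degree. Hatami and Norine \cite{HN} proved the undecidability of linear
inequalities between homomorphism densities of graphs. For words, Seki \cite{Sek}
proved the undecidability of inequalities between the \emph{numbers} of
occurrences of subwords. These numbers are integers, while the densities
\cite{HKP} vary continuously. I know of no earlier result of this kind for the
densities.

Several ideas in the proofs are borrowed. Computation by polygonal trajectories,
with infinitely many steps at geometrically decreasing scales, appears in
\cite{AMP,AM}. The matrix form of the Post correspondence problem is due to
Paterson \cite{Pat}, and its use with contracting affine maps to Dube \cite{Dub}.
Penalizing the distance to a countable set follows the plan of \cite{HN}. The new
ingredient is the construction of Section 3. It forces an \emph{arbitrary}
monotone path to compute, by means of one integral with quadratic coefficients,
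and it comes with an estimate of the error.

The systems below are specially constructed. Nothing is claimed about generic
systems, or about the least dimensions in which the results hold.

\subsection{Notations}
Let $J=[-\frac12,\frac12]$ and $\mathbf 1=(1,\dots,1)$. We write $|\cdot|$ for the
max-norm and for the corresponding operator norm, $\dist$ for the distance in the
max-norm, and $|\cdot|_2$ for the Euclidean norm. Inequalities between vectors
are componentwise.

A \emph{monotone path} is an absolutely continuous map of a compact interval into
$\R^m$ which starts at $0$ and has non-decreasing components. A \emph{staircase}
is a monotone path made of finitely many segments parallel to the axes. A
\emph{form of degree at most $k$} is a differential $1$-form
$\omega=\sum_i\omega_i(u)\,du_i$ whose coefficients are polynomials of degree at
most $k$. The rows of $G$ are identified with forms.

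\section{Distributions}

\subsection{Shapes and products}
Let $\A_m$ be the set of summable $\alpha:J\to\R^m$ such that $\alpha\geq0$ and
$\int_J\alpha\,ds=\mathbf 1$. The primitives $\beta(s)=\int_{-1/2}^s\alpha$ of its
elements are exactly the monotone paths on $J$ which end at $\mathbf 1$.

We need only the following facts about $\mathcal T'$ \cite[Section 2]{Kin}. A test
function $\varphi$ has at each moment $\tau$ a dynamic value
$\varphi(\tau)(\cdot)$, which is a function on $J$. The delta-function with shape
$\alpha_i$ acts by
\[
(\delta_\tau^{\alpha_i},\varphi)=\int_J\alpha_i(s)\varphi(\tau)(s)\,ds .
\]
The Heaviside function $\theta_\tau^{\beta_i}$ has the dynamic value $\beta_i$ at
$\tau$, and dynamic values are multiplied pointwise. Therefore, for a form
$\omega$, we have on continuous test functions
\begin{equation}\label{prod}
\sum_{i=1}^m\omega_i\bigl(\theta_\tau^{\beta_1},\dots,\theta_\tau^{\beta_m}\bigr)
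\delta_\tau^{\alpha_i}=\omega[\alpha]\,\delta_\tau,
\qquad \omega[\alpha]:=\int_\beta\omega .
\end{equation}
The set of jumps of \eqref{tri} is
\begin{equation}\label{Z}
Z(G)=\Bigl\{\int_JG(\beta)\,d\beta:\ \alpha\in\A_m\Bigr\},
\end{equation}
as will be seen from \eqref{fast} below.

\subsection{Products with one Heaviside function}
The following statement is known in substance (cf.\ \cite{Try,Sto,AV}). We include
a proof, since it shows that the degree in Theorems \ref{univ} and \ref{undec}
cannot be lowered.

\begin{theorem}\label{tame}
If $G$ is affine, then every point of $Z(G)$ is produced by a staircase with at
most $m^2$ segments, and $Z(G)$ is semialgebraic. If the coefficients of $G$ are
rational, a description of $Z(G)$ by polynomial inequalities can be computed.
\end{theorem}

\begin{proof}
Since $\int\beta_i\,d\beta_i=1/2$, the jump is an affine function of the numbers
$\int\beta_i\,d\beta_j=\mathsf P(X_i<X_j)$, $i\ne j$, where the $X_i$ are
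independent with densities $\alpha_i$. We replace the laws of $X_1,\dots,X_m$ in
turn by laws with at most $m$ atoms.

At step $j$ put $F_i(s)=\mathsf P(X_i<s)$. The vector
$(\mathsf P(X_i<X_j))_{i\neq j}\in\R^{m-1}$ is the mean of $(F_i(X_j))_{i\ne j}$.
Almost surely $X_j$ avoids the atoms chosen before. By Carath\'eodory's theorem,
the mean is a convex combination of at most $m$ vectors $(F_i(s))_{i\ne j}$ with
$s$ different from those atoms. This combination is the new law of $X_j$. Ties
still have probability zero, so all the probabilities above are preserved.

At the end, list all atoms in increasing order, and assign to an atom of $X_j$ of
mass $c$ a segment of length $c$ parallel to the $j$-th axis. This staircase gives
the same jump. Thus $Z(G)$ is a finite union of polynomial images of polytopes,
and the Tarski--Seidenberg theorem applies.
\end{proof}

\section{Systems with distributions}

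\subsection{Solutions}
Let $f,g$ be locally Lipschitz. (In \cite{Kin} the matrix $g$ is square. This can
be arranged by adding zero columns or constant state variables.) A
\emph{non-negative control} is a distribution with components
\[
v_i=\dot u_{c,i}+\sum_\tau c_{\tau,i}\,\delta_\tau^{\alpha_{\tau,i}},
\]
where $u_c$ is continuous and non-decreasing, $\alpha_\tau\in\A_m$, and the
vectors $c_\tau\geq0$ are locally summable. By \cite[Section 3]{Kin}, the
continuous part of a solution of \eqref{sys} satisfies
$dx_c=f(x)\,dt+g(x)\,du_c$. Its dynamic value $\gamma$ at $\tau$ satisfies
\begin{equation}\label{fast}
\dot\gamma(s)=\sum_i g_i(\gamma(s))\,c_{\tau,i}\,\alpha_{\tau,i}(s),\qquad
\gamma(\mp1/2)=x(\tau\mp),
\end{equation}
where $g_i$ are the columns of $g$.

Let $u$ be the primitive of $v$ with $u(0-)=0$. Insert an interval at each impulse
and take $\sigma=t+\sum_iu_i$ as the parameter. The control and the solution
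become a locally Lipschitz curve $(t,u,x)(\sigma)$ which starts at $(0,0,x(0-))$
and satisfies
\begin{equation}\label{graph}
dx=f(x)\,dt+g(x)\,du,\qquad dt\geq0,\quad du\geq0,\quad t+\sum_iu_i=\sigma .
\end{equation}
Conversely, such a curve determines a control and a solution. The intervals of
constancy of $t$ are the impulses, and the normalized derivatives of the $u_i$ on
them are the shapes. This is the graph completion of \cite{BR}. The reader may take
\eqref{Z} and \eqref{graph} as definitions.

\subsection{Rules and registers}

\begin{definition}
A \emph{system of rules} in $\R^k$ is a family of affine maps
\[
\Gamma_j(\xi,\xi')=A_j\xi+B_j\xi'+b_j\in\R^{k+1},\qquad 1\leq j\leq N,
\]
with rational coefficients. A \emph{run} is an infinite sequence
$\xi_1,\xi_2,\ldots\in\R^k$ such that for every $n$ there is $j$ with
$\Gamma_j(\xi_n,\xi_{n+1})=0$.
\end{definition}

Fix a system of rules, and let $\Lambda$ bound all $|A_j|$, $|B_j|$, $|b_j|$. A
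point of $\R^k$ will be stored as the direction of a non-negative vector
$P=(P^0,\dots,P^k)$. Define linear maps $r$, $L$ and an affine map $E$ by
\begin{gather*}
r(P)=\sum_{l=0}^kP^l,\qquad (LP)^l=3kP^l-r(P)\quad(1\leq l\leq k),\\
E(\xi)^0=\frac1{3k}\Bigl(2k-\sum_{l=1}^k\xi^l\Bigr),\qquad
E(\xi)^l=\frac{1+\xi^l}{3k}\quad(1\leq l\leq k).
\end{gather*}
Then $r(E(\xi))=1$, $LE(\xi)=\xi$, and
\begin{equation}\label{code}
|LP|\leq3k\,r(P)\quad(P\geq0),\qquad
0\leq E(\xi')\leq2E(\xi)\quad(\xi,\xi'\in[0,1]^k).
\end{equation}

Let $m_0=3(k+1)N$. We label the coordinates of $y\in\R^{m_0}$ by triples
$i=(a,l,j)$, where $a\in\mathbb Z/3\mathbb Z$, $0\leq l\leq k$, $1\leq j\leq N$.
The three \emph{registers} $P_a=P_a(y)\in\R^{k+1}$ and their \emph{sizes} $r_a$ are
\[
P_a^l=\sum_jy_{(a,l,j)},\qquad r_a=r(P_a).
\]
For $i=(a,l,j)$ put
\begin{equation}\label{Q}
Q_i(y)=(r_{a-1}-4r_{a-2})^2+
\bigl|A_jLP_{a-1}+4B_jLP_{a-2}+r_{a-1}b_j\bigr|_2^2 .
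\end{equation}
This is a sum of squares of linear functions of $y$. Put also
\[
Q_0(y)=\bigl(r_0-\tfrac18\bigr)^2+\bigl(r_1-\tfrac12\bigr)^2+
\bigl(r_2-\tfrac1{32}\bigr)^2,\qquad \ell(y)=8LP_0\in\R^k .
\]
Sums over $i$ always run over the $m_0$ triples. For a monotone path $y$ starting
at the moment $s_0$ we define
\begin{equation}\label{defect}
\Pi(s)=\sum_i\int_{s_0}^sQ_i(y)\,dy_i,\qquad \Delta(s)=\Pi(s)+Q_0(y(s)).
\end{equation}
Thus a register grows without increasing $\Pi$ only while the other two are related
by one of the rules.

\begin{lemma}\label{real}
Let $\xi_1,\xi_2,\dots$ be a run contained in $[0,1]^k$. There is a Lipschitz
monotone path in $[0,1]^{m_0}$ along which $\ell\in[0,1]^k$, and at whose end
$\Delta=0$ and $\ell=\xi_1$.
\end{lemma}

\begin{proof}
Put $\xi_0=\xi_1$ and $W_n=\frac12\,4^{-n}E(\xi_n)$ for $n\geq0$. By \eqref{code},
$W_n\geq W_{n+3}$. The path consists of straight segments with numbers
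$\dots,2,1,0$, traversed in this order. On segment $n$ the register $a=1-n$ moves
from $W_{n+3}$ to $W_n$. Only the coordinates $(a,l,j)$, $0\leq l\leq k$, are used,
where $j$ is chosen so that $\Gamma_j(\xi_{n+1},\xi_{n+2})=0$. The lengths of the
segments are summable and $W_n\to0$, so they form a Lipschitz monotone path.

On segment $n$ we have $P_{a-1}=W_{n+1}$ and $P_{a-2}=W_{n+2}$. Hence, for the
coordinates which move,
\[
Q_i=r(W_{n+1})^2\,|\Gamma_j(\xi_{n+1},\xi_{n+2})|_2^2=0 .
\]
At the end $(P_0,P_1,P_2)=(W_1,W_0,W_2)$. So $Q_0=0$, $\ell=\xi_1$ and
$\sum_iy_i=21/32<1$. Finally, $\ell$ moves along segments joining the points
$4^{1-n}\xi_n\in[0,1]^k$, $n=1,4,7,\dots$
\end{proof}

In the converse statement nothing is assumed about the way in which the path
switches between the coordinates. Say that the register $a$ is \emph{settled} at
the moment $s$ if
\[
R:=r_a(s)>0,\qquad r_{a+1}(s)\geq3R,\qquad r_{a+2}(s)\leq4R .
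\]
Its \emph{value} and its \emph{error} at this moment are
\[
\xi=LP_a(s)/R,\qquad \varepsilon=\bigl(\Pi(s)/R^3\bigr)^{1/2}.
\]
By \eqref{code}, $|\xi|\leq3k$.

\begin{lemma}\label{step}
Let $y$ be a monotone path in $\R^{m_0}$. Suppose that the register $a$ is settled
at $s$, with value $\xi$ and error $\varepsilon\leq1/10$. Then the register $a+2$
is settled at some $s'<s$, with a value $\xi'$ and an error $\varepsilon'$ such that
\[
\varepsilon'\leq15\varepsilon,\qquad
|\Gamma_j(\xi,\xi')|\leq(2+9k\Lambda)\varepsilon\quad\text{for some }j.
\]
\end{lemma}

\begin{proof}
1) For each register $c$ let $q_c=\min_{l,j}Q_{(c,l,j)}$. These functions are
continuous along the path, and
\begin{equation}\label{budget}
\int_{s_0}^sq_c\,dr_c\leq\Pi(s)=\varepsilon^2R^3 .
\end{equation}
Before the moment $s$ the size $r_{a+1}$ passes through the intervals $[R/4,R/2]$
and $[2R,3R]$. By \eqref{budget} there are moments $s'<s''\leq s$ such that
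\begin{align}
R/4\leq r_{a+1}(s')&\leq R/2, & q_{a+1}(s')&\leq4\varepsilon^2R^2,\label{early}\\
2R\leq r_{a+1}(s'')&\leq3R, & q_{a+1}(s'')&\leq\varepsilon^2R^2.\label{late}
\end{align}

2) We show that $P_a$ changes little on $[s',s]$. Since
$q_{a+1}\geq(r_a-4r_{a+2})^2$ and $r_a(s'')\leq R$, we get from \eqref{late} that
$r_{a+2}(s'')\leq(1+\varepsilon)R/4<R/2$. By monotonicity,
\[
4r_{a+1}-r_{a+2}\geq R-R/2\ \text{ on }[s',s''],\qquad
4r_{a+1}-r_{a+2}\geq8R-4R\ \text{ on }[s'',s].
\]
Thus $q_a\geq(r_{a+2}-4r_{a+1})^2\geq R^2/4$ on $[s',s]$, and \eqref{budget} gives
\begin{equation}\label{frozen}
0\leq R-r_a(s')\leq4\varepsilon^2R\leq0.4\,\varepsilon R .
\end{equation}

3) Put $R'=r_{a+2}(s')$. By \eqref{early}, $|r_a(s')-4R'|\leq2\varepsilon R$.
Therefore
\begin{equation}\label{scale}
|R-4R'|\leq2.4\,\varepsilon R,\qquad 0.19R\leq R'\leq0.31R .
\end{equation}
We obtain $r_a(s')\geq0.96R\geq3R'$ and $r_{a+1}(s')\leq R/2\leq4R'$. So the
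register $a+2$ is settled at $s'$. Since $\Pi(s')\leq\Pi(s)$ and $R'\geq R/6$, its
error is at most $6^{3/2}\varepsilon\leq15\varepsilon$.

4) We have $LP_{a+2}(s')=R'\xi'$. By \eqref{Q} and \eqref{early} there is $j$ such
that
\[
\bigl|A_jLP_a(s')+4R'B_j\xi'+r_a(s')b_j\bigr|\leq2\varepsilon R .
\]
The vector $R\,\Gamma_j(\xi,\xi')$ differs from the vector on the left by
\[
A_jL\bigl(P_a(s)-P_a(s')\bigr)+(R-4R')B_j\xi'+\bigl(R-r_a(s')\bigr)b_j .
\]
Here $P_a(s)-P_a(s')\geq0$. By \eqref{code}, \eqref{frozen} and \eqref{scale}, the
norm of this difference is at most
$(1.2k+7.2k+0.4)\Lambda\varepsilon R\leq9k\Lambda\varepsilon R$.
\end{proof}

\begin{corollary}\label{exact}
If $\Delta(s)=0$ for a monotone path $y$, then $\ell(y(s))$ is the first term of a
bounded run.
\end{corollary}

\begin{proof}
The register $0$ is settled at $s$, with value $\ell(y(s))$ and error $0$. Apply
Lemma \ref{step} repeatedly. All the values obtained have norm at most $3k$.
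\end{proof}

The paths above have a free end, while the primitive of a shape ends at $\mathbf1$.
To pass to shapes without raising the degree, let $m=2m_0+1$, write
$u=(y,y',\eta)\in\R^{m_0}\times\R^{m_0}\times\R$, and consider the form of degree
two
\begin{equation}\label{pi}
\pi=\sum_iQ_i(y-y')\,dy_i+\Bigl(Q_0(y)+\sum_iy_i'\Bigr)d\eta .
\end{equation}
For $\alpha\in\A_m$ we denote the components of $\beta$ by the same letters
$y,y',\eta$. Then $d\eta$ is a probability measure on $J$.

\begin{lemma}\label{mass}
{\rm(a)} There is a constant $C_1$, depending only on $k,N,\Lambda$, such that
\[
\int_J\Delta\,d\eta\leq C_1\pi[\alpha]\qquad(\alpha\in\A_m),
\]
where $\Delta$ is computed for the path $y$.

{\rm(b)} If $\xi_1$ is the first term of a run contained in $[0,1]^k$, then there
is $\alpha\in\A_m$ such that $\pi[\alpha]=0$ and $\ell(y)=\xi_1$ holds $d\eta$-a.e.
\end{lemma}

\begin{proof}
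(a) Choose $c=c(k,N,\Lambda)\geq1$ such that $Q_i(y')\leq c\sum_ly'_l$ on the unit
cube for all $i$. We have $Q_i(y)\leq2Q_i(y-y')+2Q_i(y')$. Each $dy_i$ has mass one
and $y'$ is non-decreasing, so
\[
\Pi(s)\leq2\sum_i\int_JQ_i(y-y')\,dy_i+2cm_0\sum_ly'_l(s).
\]
Add $Q_0(y(s))$ and integrate with respect to $d\eta$. This gives (a) with
$C_1=2cm_0$.

(b) Let $y^*$ be the end of the path of Lemma \ref{real}. First move $y$ along that
path. Then move $\eta$ from $0$ to $1$, and after that $y'$ from $0$ to $y^*$.
Finally move $y$ and $y'$ together from $y^*$ to $\mathbf 1$. The form $\pi$
vanishes along each of the four parts.
\end{proof}

\section{Universality theorem and undecidability}

Fix $d\geq1$, put $D=2^d$, and number the vectors $e\in\{0,1\}^d$ by the integers
$\bar e\in\{0,\dots,D-1\}$. Let $k=d+3$. We write
$\xi=(\lambda,\zeta,\mu,\nu)$ with $\zeta\in\R^d$, and accordingly
$\ell=(\ell^\lambda,\ell^\zeta,\ell^\mu,\ell^\nu)$. Consider the $D+2$ rules
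\begin{align}
&\xi'=(3\lambda-b,\ \zeta,\ 2\mu,\ 2^{1-D}\nu),&&b\in\{0,1\},\label{skip}\\
&\xi'=(3\lambda-1,\ 2\zeta-e,\ 2^{1-\bar e}\nu,\ 2^{1-D}\nu)\ \text{ and }\ \mu=1,
&&e\in\{0,1\}^d.\label{visit}
\end{align}
They read the usual description of a compact set by the dyadic cubes which meet it.

\begin{lemma}\label{machine}
For every compact $K\subset[0,1]^d$ there is $\lambda_K\in[0,1/2]$ with the
following properties. If $\zeta\in K$, then $(\lambda_K,\zeta,1,2^{1-D})$ is the
first term of a run of \eqref{skip}, \eqref{visit} contained in $[0,1]^k$. If
$\zeta\in\R^d\setminus K$, then it is not the first term of a bounded run.
\end{lemma}

\begin{proof}
To a finite sequence $(e_1,\dots,e_i)$, $i\geq0$, we assign the closed cube
$\sum_{l\leq i}2^{-l}e_l+[0,2^{-i}]^d$. Its \emph{address} is the integer with the
digits $1,\bar e_1,\dots,\bar e_i$ in base $D$. Different cubes have different
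addresses. Let $b_n=1$ if $n$ is the address of a cube which meets $K$, and $b_n=0$
otherwise. Put $\lambda_K=\sum_{n\geq1}b_n3^{-n}$.

Consider a bounded run with the first term $(\lambda_K,\zeta,1,2^{1-D})$. Then
$\nu_n=2^{(1-D)n}$. Suppose that \eqref{visit} is used at step $n$, that is, to pass
from $\xi_n$ to $\xi_{n+1}$. Then
\[
\mu_{n+1}=2^{n+1-n'},\qquad\text{where } n'=Dn+\bar e\geq n+1 .
\]
The rule \eqref{skip} doubles $\mu$, so the next use of \eqref{visit} is possible
only at step $n'$. It must occur there, since otherwise $\mu$ would double forever.
For the same reason \eqref{visit} is used at step $1$. Thus, if $e_1,e_2,\dots$ are
the vectors used, then \eqref{visit} is applied exactly at the addresses of the
sequences $(e_1,\dots,e_i)$, $i\geq0$.

Boundedness of $\zeta_n$ gives $\zeta=\sum_l2^{-l}e_l$. Boundedness of $\lambda_n$
shows that the digits subtracted from $3\lambda_n$ form a ternary expansion of
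$\lambda_K$. An expansion with the digits $0,1$ is unique, so these digits are the
$b_n$. The rule \eqref{visit} subtracts $1$. Hence the cubes of all the sequences
$(e_1,\dots,e_i)$ meet $K$. They shrink to $\zeta$, so $\zeta\in K$.

Conversely, let $\zeta=\sum_l2^{-l}e_l\in K$. Use \eqref{visit} with $e=e_{i+1}$ at
the address $n$ of $(e_1,\dots,e_i)$, where $b_n=1$. At all other steps $n$ use
\eqref{skip} with $b=b_n$. In this run $\lambda_n$ and $\zeta_n$ are the tails of
the expansions, and $0<\mu_n,\nu_n\leq1$.
\end{proof}

\begin{theorem}[Universality theorem]\label{univ}
For every $d\geq1$ there are an integer $m$ and a $(d+2)\times m$ matrix $G$ of
polynomials of degree at most two, with rational coefficients, which has the
following property. For every compact $K\subset[0,1]^d$ there is
$\lambda\in[0,1/2]$ such that
\[
K=\{\zeta\in\R^d:(0,\lambda,\zeta)\in Z(G)\}.
\]
\end{theorem}

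\begin{proof}
Apply the construction of Section 3 to the rules \eqref{skip}, \eqref{visit}. Let
$Q_*=(\ell^\mu-1)^2+(\ell^\nu-2^{1-D})^2$. As the rows of $G$ take
\[
\pi+Q_*(y)\,d\eta,\qquad \ell^\lambda(y)\,d\eta,\qquad \ell^\zeta(y)\,d\eta,
\]
where the last expression stands for $d$ rows. Put $\lambda=\lambda_K$.

If $\zeta\in K$, then $(0,\lambda,\zeta)\in Z(G)$ by Lemmas \ref{machine} and
\ref{mass}(b).

Suppose that $\alpha\in\A_m$ produces the jump $(0,\lambda,\zeta)$. Both terms in
the first row have non-negative integrals. By Lemma \ref{mass}(a), $\Delta(s)=0$
and $Q_*(y(s))=0$ for $d\eta$-almost all $s$. At all such moments
$\sum_iy_i(s)=21/32$. Since $y$ is monotone, it takes one and the same value $y^*$
at them. The remaining rows now give $\ell(y^*)=(\lambda,\zeta,1,2^{1-D})$. By
Corollary \ref{exact} and Lemma \ref{machine}, $\zeta\in K$.
\end{proof}

\begin{example}
For $d=1$ the Cantor set is a section of $Z(G)$ by a line. Hence $Z(G)$ is not
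subanalytic, and it is not definable in any o-minimal structure. Yet all Lie
brackets of length four of the vector fields of \eqref{tri} vanish, since they
involve only the third derivatives of $G$.
\end{example}

We turn to inequalities between the products \eqref{prod}. Here the paths with
$\Delta=0$ no longer suffice, and the estimate of Lemma \ref{step} is essential.

We use the following theorem of Neary \cite{Nea} on the Post correspondence problem.
\emph{There is no algorithm which decides, for five pairs of words $(U_j,U_j')$,
whether there is a non-empty sequence $j_1,\dots,j_n$ with
$U_{j_1}\cdots U_{j_n}=U'_{j_1}\cdots U'_{j_n}$.} Such a sequence is called a
\emph{match}. After coding the letters by blocks of equal length, we may assume that
the alphabet is $\{1,2\}$.

\begin{theorem}\label{undec}
Let $m=241$. There is no algorithm which decides, for a form $\omega$ on $\R^m$ of
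degree at most two with integer coefficients, whether $\omega[\alpha]\geq0$ for all
$\alpha\in\A_m$.
\end{theorem}

\begin{proof}
1) Let five pairs of words be given. Denote by $\operatorname{len}U$ the length of
$U$, and by $[U]$ the integer with the ternary digits $U$ (zero for the empty word).
The map $U\mapsto[U]$ is injective. Put
\[
H_j=\varrho\begin{pmatrix}3^{\operatorname{len}U_j}&0&[U_j]\\
0&3^{\operatorname{len}U'_j}&[U'_j]\\0&0&1\end{pmatrix},\qquad
e_*=\begin{pmatrix}0\\0\\1\end{pmatrix},
\]
where the rational number $\varrho>0$ is chosen so that all $|H_j|\leq1/32$. Then
\begin{equation}\label{post}
H_{j_n}\cdots H_{j_1}e_*=\varrho^n
\bigl([U_{j_1}\cdots U_{j_n}],\ [U'_{j_1}\cdots U'_{j_n}],\ 1\bigr).
\end{equation}
Let $S\subset[0,1]^3$ be the compact set which consists of $0$ and of the points
\eqref{post} with $n\geq1$. Take the ten rules
\begin{equation}\label{rules2}
\xi-H_j\xi'=0,\qquad \xi-H_je_*=0\qquad(1\leq j\leq5),
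\end{equation}
each completed by a zero component. Here $k=3$, $N=10$, $\Lambda=1$, so $m_0=120$ and
$m=241$.

Every point of $S\setminus\{0\}$ is the first term of a run contained in $S$.
Indeed, remove the factors in \eqref{post} one by one, and then repeat $H_{j_1}e_*$
forever. Each rule has the form $\xi=F(\xi')$, where $F(S)\subset S$ and $F$ has
the Lipschitz constant $1/32$.

2) We claim that a settled register with value $\xi$ and error $\varepsilon$
satisfies
\begin{equation}\label{ind}
\dist(\xi,S)\leq90\varepsilon+9\cdot32^{-n}\qquad\text{for all }n\geq0 .
\end{equation}
Since $\dist(\xi,S)\leq|\xi|\leq9$, this holds for $n=0$, and it holds for all $n$
if $\varepsilon>1/10$. Suppose that it holds for some $n$ for all settled registers,
and let $\varepsilon\leq1/10$. Lemma \ref{step} gives
\[
\dist(\xi,S)\leq29\varepsilon+\tfrac1{32}\dist(\xi',S)
\leq\Bigl(29+\frac{90\cdot15}{32}\Bigr)\varepsilon+9\cdot32^{-n-1}.
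\]
The bracket is less than $90$. This proves \eqref{ind}, and so
$\dist(\xi,S)\leq90\varepsilon$.

3) It follows that for all monotone paths in $[0,1]^{m_0}$ and all $s$
\begin{equation}\label{bound}
\dist\bigl(\ell(y(s)),S\bigr)^2\leq C_2\Delta(s),
\end{equation}
where $C_2$ does not depend on the words. If $Q_0(y(s))>10^{-4}$, this holds because
$\ell$ is bounded on the cube and $0\in S$. Otherwise the three sizes are within
$0.01$ of $\frac18,\frac12,\frac1{32}$. Then the register $0$ is settled, with size
$R\geq1/10$ and some value $\xi$. Since $\ell=8R\xi$, we have
$|\ell-\xi|\leq72\,Q_0^{1/2}$. By step 2), $\dist(\xi,S)\leq90(1000\,\Pi)^{1/2}$.
This proves \eqref{bound}.

4) The constant $C_1$ of Lemma \ref{mass} does not depend on the words either. Fix
once and for all an integer $C\geq18C_1C_2$, and put
\[
\Phi(\xi)=2(\xi^1-\xi^2)^2-(\xi^3)^2,\qquad
\omega=C\pi+\Phi(\ell(y))\,d\eta .
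\]
The form $\omega$ has degree two. Its coefficients are rational and can be computed
from the words, and we may clear their denominators.

Suppose that there is a match. Then some $\xi\in S$ has $\xi^1=\xi^2$ and $\xi^3>0$.
By Lemma \ref{mass}(b), there is $\alpha$ with $\omega[\alpha]=\Phi(\xi)<0$.

Suppose that there is no match. By \eqref{post}, $|\xi^3|\leq|\xi^1-\xi^2|$ on $S$.
Hence $|\xi^3|\leq|\xi^1-\xi^2|+3\dist(\xi,S)$ for every $\xi\in\R^3$, and so
$\Phi(\xi)\geq-18\dist(\xi,S)^2$. By \eqref{bound} and Lemma \ref{mass}(a),
\[
\omega[\alpha]\geq C\pi[\alpha]-18C_2\int_J\Delta\,d\eta\geq0
\qquad(\alpha\in\A_m).
\]
Thus an algorithm for our problem would decide the existence of a match.
\end{proof}

The number of shapes can be reduced to two at the cost of a higher order. For a word
$w=w_1\cdots w_l$ in the letters $1,2$ and $\alpha\in\A_2$ put
\[
I_w(\alpha)=\int_{s_1<\dots<s_l}\alpha_{w_1}(s_1)\cdots\alpha_{w_l}(s_l)\,
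ds_1\cdots ds_l,\qquad I_\varnothing=1 .
\]
These are the values after the impulse of the solution of the triangular bilinear
system $\dot x_{wi}=x_wv_i$, where $x_\varnothing=1$ and the other variables start
at zero.

\begin{theorem}\label{two}
There is an integer $n$ such that no algorithm decides, for given integers $c_w$,
$\operatorname{len}w\leq n$, whether $\sum_wc_wI_w(\alpha)\geq0$ for all
$\alpha\in\A_2$.
\end{theorem}

\begin{proof}
1) Let $m=241$, and let $\omega$ be as in Theorem \ref{undec}. For a monotone path
$(\beta_1,\beta_2)$ on $J$ put
\begin{gather*}
\tau=\frac{\beta_1+\beta_2}2,\qquad h=\beta_1-\beta_2,\qquad
a=\frac2{m+1}\int_Jh\,d\tau,\\
Y_i(s)=\int_{-1/2}^s\ \prod_{1\leq l\leq m,\ l\ne i}(h-la)^2\,d\tau,\qquad
M_i=Y_i(1/2)\qquad(1\leq i\leq m).
\end{gather*}
If all $M_i>0$, then $\tilde Y=(Y_i/M_i)_i$ is a monotone path which ends at
$\mathbf1$, and we set $F=(M_1\cdots M_m)^4\int_{\tilde Y}\omega$. Otherwise we set
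$F=0$. A monomial of $\omega$ contributes at most three factors $M_i$ to the
denominator. So in both cases $F$ is given by the same polynomial in the $M_i$ and
the integrals $\int Y_i\,dY_l$, $\int Y_iY_j\,dY_l$.

A product of iterated integrals over the same interval is a sum of iterated
integrals, by the shuffle identity \cite{Ree}. Expanding in powers of the constant
$a$ and using this identity, we get $F=\sum_wc_wI_w$. The lengths of the words are
bounded in terms of $m$ alone. The $c_w$ are rational and can be computed from
$\omega$. If $\omega[\cdot]\geq0$ on $\A_m$, then clearly $F\geq0$.

2) Suppose that $\int_\gamma\omega<0$ for a monotone path $\gamma$ which ends at
$\mathbf1$. The integral is continuous under uniform convergence of monotone paths,
so we may assume that $\gamma$ is a staircase. Parametrize it on $J$ so that the
moving coordinate has speed $m$, and let $\varphi(s)\in\{1,\dots,m\}$ be the number
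of this coordinate. Each value is taken on a set of measure $1/m$, so
$\int_J\varphi\,ds=(m+1)/2$.

Choose uniformly bounded Lipschitz functions $\varphi_r$ which vanish at the ends of
$J$ and converge to $\varphi$ a.e. Choose $\epsilon_r>0$ with
$\epsilon_r|\dot\varphi_r|\leq1$. Then
\[
\beta_{1,2}(s)=s+\tfrac12\pm\tfrac12\epsilon_r\varphi_r(s)
\]
are the primitives of an element of $\A_2$. For it $h=\epsilon_r\varphi_r$ and
$a/\epsilon_r\to1$. Hence $\epsilon_r^{2-2m}\dot Y_i$ converges boundedly a.e.\ to a
positive multiple of the indicator of $\{\varphi=i\}$. Therefore the derivative of
$\tilde Y$ converges to $\dot\gamma$ in $L^1$, and $F<0$ for large $r$.

So $F\geq0$ on $\A_2$ if and only if $\omega[\cdot]\geq0$ on $\A_m$. It remains to
clear the denominators and apply Theorem \ref{undec}.
\end{proof}

A limit of binary words is a measurable function $\psi:[0,1]\to[0,1]$ \cite{HKP}.
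The density in it of a word $w$ of length $l$ equals $2^{-l}\,l!\,I_w$, where $I_w$
is computed for the path with the derivative $(2\psi,2-2\psi)$.

\begin{corollary}
There is no algorithm which decides whether a linear inequality with integer
coefficients between subword densities holds for all limits of binary words. This
remains true for subwords whose length is bounded by a suitable fixed number.
\end{corollary}

\begin{proof}
Step 1) of the last proof applies to all monotone paths in the plane. The paths used
in step 2) satisfy $\dot\beta_1+\dot\beta_2=2$, so they come from limits of words.
\end{proof}

\section{The impulse problem of avoidance of encounters}

Let $f,g$ be locally Lipschitz, let $M\subset\R^n$ be compact, and let $x_0\in M$,
$V\geq0$. As in \cite{Kin}, a solution of \eqref{sys} with $x(0-)=x_0$ is called
\emph{viable} on $[0,T)$ if it stays in $M$ on this interval together with its
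dynamic values. The \emph{maximal viability time} $T(V,x_0)\in[0,\infty]$ is the
supremum of such $T$ over the non-negative controls each of whose components has
mass at most $V$ on $[0,T)$. An impulse at $t=0$ is counted. Equivalently,
$T(V,x_0)$ is the supremum of $t(\sigma_1)$ over the curves \eqref{graph} on
intervals $[0,\sigma_1]$ such that $x\in M$ and $u(\sigma_1)\leq V\mathbf1$.

\begin{theorem}\label{life}
{\rm(a)} Under these assumptions the maximal viability time is attained, and the
function $V\mapsto T(V,x_0)$ is non-decreasing and right-continuous.

{\rm(b)} There are a system \eqref{sys} with affine $f$ and $g$ and a compact convex
polytope $M$, all with rational coefficients, which have the following property. For
every non-decreasing right-continuous $\phi:[1,\infty)\to[0,\infty]$ there is
$x_0\in M$ such that
\[
T(V,x_0)=\phi(V)\qquad\text{for all }V\geq1 .
\]
The points $x_0$ differ in one coordinate only. All Lie brackets of length three of
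the columns of $g$ vanish.
\end{theorem}

\begin{proof}
1) Part (a) is the usual compactness of graph completions (cf.\ \cite{BR,MR}).
Monotonicity is clear. Let $V_r\downarrow V$ and $T^*=\lim_rT(V_r,x_0)$. Choose
curves \eqref{graph} on $[0,\sigma_r]$ which lie in $M$ and satisfy
$u_r\leq V_r\mathbf1$ and $t_r(\sigma_r)\to T^*$. Extend them by constants beyond
$\sigma_r$. They are uniformly Lipschitz, since $M$ is compact.

Passing to a subsequence, we may assume that $\sigma_r\to\sigma_*\in[0,\infty]$, that
the curves converge locally uniformly, and that their derivatives converge
weakly-$*$. The limit satisfies \eqref{graph} on $[0,\sigma_*)$, lies in $M$, and has
$u\leq V\mathbf1$. If $\sigma_*<\infty$, then $t(\sigma_*)=T^*$. Otherwise
$t(\sigma)\geq\sigma-mV\to\infty$. In both cases the time $T^*\geq T(V,x_0)$ is
attained with the reserve $V$. This proves (a).

2) For (b) we use the rules \eqref{skip}, \eqref{visit} with $d=2$, and write
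$\ell^\zeta=(\ell_1,\ell_2)$. By \eqref{Q}, each $Q_i$ is a sum of squares of linear
functions. Let $\rho_i(y)$ be the largest of their absolute values. For
$\lambda,p\in\R$ let $\rho_0(y,\lambda,p)$ be the largest of the absolute values of
\begin{equation}\label{list}
r_0-\tfrac18,\quad r_1-\tfrac12,\quad r_2-\tfrac1{32},\quad
\ell^\mu-1,\quad \ell^\nu-2^{1-D},\quad \ell^\lambda-\lambda,\quad \ell_1-p .
\end{equation}
Choose an integer $\kappa\geq1$ such that $\rho_0\leq\kappa$ when all its arguments
lie in $[0,1]$, and such that
$|\rho_i(y)-\rho_i(\tilde y)|\leq\kappa\sum_l|y_l-\tilde y_l|$ for every triple $i$.

The state variables are $y_i,w_i$ (for all triples $i$) and $w_0,z,p,q,\lambda$. The
controls are $v_i,v_i^+,v_i^-$ and $v_0,v_*$. The system is
\begin{equation}\label{bil}
\begin{gathered}
\dot y_i=v_i,\qquad \dot w_i=\kappa(v_i^+-v_i^-),\qquad \dot w_0=-\kappa v_0,\qquad
\dot z=w_0+\sum_iw_iv_i,\\
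\dot p=-pv_*,\qquad \dot q=-q,\qquad \dot\lambda=0 .
\end{gathered}
\end{equation}
The brackets of its control fields are constant multiples of $\partial/\partial z$,
so the brackets of length three vanish. The compact convex polytope $M$ is given by
\begin{equation}\label{M}
\begin{gathered}
0\leq y_i,\,p,\,q,\,\lambda\leq1,\qquad -1\leq z\leq0,\qquad \ell_2(y)\leq q,\\
\rho_i(y)\leq w_i\leq\kappa,\qquad \rho_0(y,\lambda,p)\leq w_0\leq\kappa .
\end{gathered}
\end{equation}

Given $\phi$, put, with $e^{-\infty}=0$,
\[
K=\bigl\{(e^{-W},e^{-\tau}):1\leq W<\infty,\ 0\leq\tau\leq\phi(W)\bigr\}
\cup\bigl(\{0\}\times[0,1]\bigr).
\]
The function $\phi$ is upper semicontinuous, so $K$ is compact. The initial point
$x_0\in M$ is
\[
y_i=w_i=z=0,\qquad w_0=\kappa,\qquad p=q=1,\qquad \lambda=\lambda_K .
\]

3) Let $V\geq1$. We show that $T(V,x_0)\geq\phi(V)$. The point
$\zeta=(e^{-V},e^{-\phi(V)})$ belongs to $K$. By Lemmas \ref{machine} and \ref{real},
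there is a Lipschitz monotone path $y$ in the unit cube along which $\ell_2\leq1$,
and at whose end $\Delta=0$ and $\ell=(\lambda_K,\zeta,1,2^{1-D})$. We apply one
impulse at $t=0$, which consists of three parts.

In the first part $y$ follows this path, and $v_i^\pm$ maintain $w_i=\rho_i(y)$.
Since $\sum_ly_l<1$, the variation of $w_i$ is at most $\kappa$. So the controls
$v_i,v_i^\pm$ have masses at most one. Since $\Pi=0$, we have $w_i=0$ $dy_i$-a.e.,
and $z$ remains zero. In the second part $v_*$ spends the mass $V$, after which
$p=e^{-V}$ and $\rho_0=0$. In the third part $v_0$ spends the mass one and brings
$w_0$ to zero.

The state stays in $M$ throughout the impulse. For $t>0$ we use the zero control.
Then only $q=e^{-t}$ changes, and \eqref{M} holds as long as $t\leq\phi(V)$.

4) We show that $T(V,x_0)\leq\phi(V)$. Consider a curve \eqref{graph} in $M$ with
$u\leq V\mathbf1$ which reaches a time $T>0$. In $M$ all $w_i$ and $w_0$ are
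non-negative, so $z$ is non-decreasing. It starts at zero and satisfies $z\leq0$.
Hence
\[
\int w_0\,dt=0,\qquad \int w_i\,dy_i=0\quad\text{for all }i .
\]
By \eqref{M}, $\Pi\equiv0$ along the monotone path $y$, and $\rho_0=0$ for
$dt$-almost all $\sigma$. At such a point $\sigma$ we have $\Delta=0$ and
$\ell=(\lambda_K,\zeta,1,2^{1-D})$, where
\[
\zeta^1=p\geq e^{-V},\qquad \zeta^2\leq q=e^{-t(\sigma)} .
\]
By Corollary \ref{exact} and Lemma \ref{machine}, $\zeta\in K$. Thus
$\zeta=(e^{-W},e^{-\tau})$ with $1\leq W\leq V$, and
\[
t(\sigma)\leq\tau\leq\phi(W)\leq\phi(V).
\]
The values $t(\sigma)$ at such points come arbitrarily close to $T$. So
$T\leq\phi(V)$.
\end{proof}

\begin{corollary}
In some fixed dimension there is no algorithm for the following problem. Given
affine $f,g$, a compact convex polytope $M$ and a point $x_0\in M$, all rational,
decide whether $T(V,x_0)=\infty$ for some finite $V$.
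\end{corollary}

\begin{proof}
Repeat the construction \eqref{bil}, \eqref{M} for the rules \eqref{rules2}, with
$\ell=(\ell^1,\ell^2,\ell^3)$. Omit the variables $q,\lambda$ and the constraints on
them, and replace the last four functions in \eqref{list} by $\ell^1-\ell^2$ and
$\ell^3-p$.

Suppose that there is a match, and let $\xi\in S$ have $\xi^1=\xi^2$ and $\xi^3>0$.
The impulse of step 3), with the mass $-\ln\xi^3$ for $v_*$, leads within $M$ to a
rest point. So $T(V,x_0)=\infty$ for large $V$.

Conversely, let $T(V,x_0)>0$ for some $V$. As in step 4), there is a moment at which
$\Delta=0$, $\ell^1=\ell^2$ and $\ell^3=p>0$. By \eqref{bound}, $\ell\in S$ at this
moment. By \eqref{post}, there is a match.
\end{proof}

\begin{example}
For suitable values of the single parameter $\lambda$, the maximal viability time of
\eqref{bil}, \eqref{M} on $V\geq1$ equals $\ln V$, or $e^{V^2}$, or a function which
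jumps at every rational $V>1$. In each case an optimal control is one impulse at
$t=0$, so the whole difficulty of the problem lies in its masses and shapes. With
summable controls the viability time is zero, because $w_0$ stays positive for small
$t$.
\end{example}

\end{document}
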